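# Approximation Thresholds for Γ-Robust Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tractable counterparts of robust linear complementarity problems (LCPs) are usually obtained by assuming that certain coefficient matrices are positive semidefinite. We determine how far such assumptions can be weakened. Let the data depend affinely on a parameter from a fixed rational polytope with more than one point, and let finitely many prescribed rational linear combinations of the coefficient matrices be positive semidefinite. Linear programming then yields a number $\tau\in[1,\infty]$ that is the approximation threshold for the worst-case gap. If $\tau$ is finite, a convex counterpart is accurate up to the factor $\tau$. No convex counterpart guarantees a smaller factor, and no polynomial-time algorithm does unless P = NP. We compute $\tau$ for several Γ-robust models. For example, if monotonicity is assumed for up to $k\le\Gamma$ deviations, then $\tau=\Gamma/k$ for one-sided and $\tau=2\Gamma/(\Gamma+k)$ for two-sided deviations. We also treat the nonconvex counterpart that Krebs and Schmidt obtained for entrywise matrix uncertainty. For a positive semidefinite nominal matrix, its threshold is 2. The lower bound already holds for market models whose individual scenarios are solvable in polynomial time.

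*Key words and phrases.* Linear complementarity problems, Γ-robustness, Tractable counterparts, Hardness of approximation.

## 1. Introduction

The data of equilibrium models are rarely known exactly, and robust optimization accounts for this without requiring probability distributions. For the linear complementarity problem (LCP), see [8], one starts from a family

$$\{0\le x\perp M(u)x+q(u)\ge0\}_{u\in\mathcal U},\qquad M(u)=M^0+\sum_{\ell\in[L]}u_\ell M^\ell,\quad q(u)=q^0+\sum_{\ell\in[L]}u_\ell q^\ell .$$

Here, $[L]:=\{1,\dots,L\}$, $M^\ell\in\mathbb Q^{n\times n}$, $q^\ell\in\mathbb Q^n$, and $\mathcal U\subset\mathbb R^L$ is the uncertainty set. The gap function and the robust feasible set are

$$g(x;u):=x^\top(M(u)x+q(u)),\qquad \mathcal X:=\{x\ge0: M(u)x+q(u)\ge0\text{ for all }u\in\mathcal U\},$$

and the robust counterpart reads

$$\rho^*:=\inf_{x\in\mathcal X}G(x),\qquad G(x):=\max_{u\in\mathcal U}g(x;u).\tag{1}$$

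The points $x\in\mathcal X$ with $G(x)\le\rho$ are the $\rho$-robust solutions of [18]. Passing to the convex hull of $\mathcal U$ changes neither $\mathcal X$ nor $G$. We write $M\succeq0$ if $x^\top Mx\ge0$ for all $x$, without requiring symmetry. An LCP with such a matrix is called monotone.

Xie and Shanbhag [19] derive convex reformulations of (1) under semidefiniteness assumptions, including some non-monotone cases. They also show NP-hardness for unrestricted matrices. Krebs and Schmidt [15] introduce the Γ-robust version, in which at most Γ parameters deviate as in [5]. Later work covers ellipsoidal sets [14], adjustable solutions [6], and Γ-counterparts of more general nonlinear problems [1].

The analysis in [15] stops at three places. First, entrywise uncertainty in $M$ leads to a nonconvex counterpart, which is set aside as intractable. It is replaced by a model with $M^0,\dots,M^L\succeq0$ and $u\ge0$; see Theorems 4.1 and 4.2 there. Second, tractability is not expected if $q$ and $M$ depend on the same parameters. Third, non-monotone LCPs are left open. We are not aware of earlier matching upper and lower approximation bounds for any of these situations.

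An *$r$-approximation algorithm* returns a point $x\in\mathcal X$ with $G(x)\le r\rho^*$ whenever $\mathcal X\neq\emptyset$. A class of instances has *approximation threshold* $\tau$ if a polynomial-time $r$-approximation algorithm exists for every $r>\tau$ and, unless P = NP, for no $r$ with $1\le r<\tau$. Membership in the class is a promise that the algorithm need not verify. A *convex $r$-counterpart* of an instance is a convex function $H\colon\mathcal X\to\mathbb R$ with $G\le H\le rG$. Since partial minimization preserves convexity, this notion includes convex models with any number of auxiliary variables.

Our main result gives the approximation threshold for every fixed rational polytope $\mathcal U$ with more than one point and every finite list of rational assumptions of the form $\sum_{\ell=0}^L v_\ell M^\ell\succeq0$. The same number is, unconditionally, the best factor that convex counterparts can guarantee. Together with a second construction for the entrywise model, this yields the following.

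- For the entrywise model of [15] with a positive semidefinite nominal matrix, one convex quadratic program gives a 2-approximation. Every smaller constant factor is NP-hard to achieve, even for $\Gamma=1$.
- If $M^0,\dots,M^L\succeq0$ and $q$ depends affinely on the same parameters as $M$, the threshold is 1 for one-sided and 2 for two-sided deviations.
- Finite thresholds also occur for non-monotone LCPs. Let $q$ be certain and let $M^1,\dots,M^L$ and $\sum_{\ell=0}^LM^\ell$ be positive semidefinite. For one-sided deviations, the threshold is then $L/\Gamma$, although the strictly robust counterpart is convex.

Several ingredients come from earlier work. Approximation by dominating scenarios, computed by linear programming, is used for robust linear objectives in [10, 11]. A factor 2 caused by symmetry and non-negativity appears in two-stage optimization [4]. Encoding two-prover games in quadratic programs goes back to [3, 9]; see [7] for norm maximization. What we add is the characterization of the best factor for (1) and the LCPs that attain it.

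Section 2 contains an example and three lemmas. The general threshold is established in Section 3 and evaluated for Γ-uncertainty sets in Section 4. Section 5 deals with entrywise uncertainty and market equilibria, and Section 6 lists open questions.

## 2. A Motivating Example and Auxiliary Results

Throughout, $\mathbb 1$ is the vector of all ones and $\|\cdot\|$ is the Euclidean norm.

### 2.1. Hedging Against a Smaller Set

Robust feasibility makes the gap non-negative in every scenario. This limits how much it can vary between scenarios.

**Lemma 2.1.** *Let $\kappa\in[0,1]$ and let $\mathcal U,\mathcal U'$ be polytopes with $0\in\mathcal U$ and $\kappa\,\mathcal U\subseteq\mathcal U'\subseteq\mathcal U$. Put $h:=G-g(\cdot\,;0)$ and $G':=\max_{u\in\mathcal U'}g(\cdot\,;u)$. On $\mathcal X$, we have*

$$0\le h\le G,\qquad \kappa G\le G'\le G .$$

*If $\mathcal U=-\mathcal U$, then also $h\le G/2$ and $G'\ge(1+\kappa)G/2$ on $\mathcal X$.*

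*Proof.* The bounds $h\ge0$ and $G'\le G$ are clear. Fix $x\in\mathcal X$ and a worst-case scenario $u^*$. Since $g$ is affine in $u$, we have $g(x;\lambda u^*)=G(x)-(1-\lambda)h(x)$. This value is non-negative for $\lambda=0$ and, in the symmetric case, for $\lambda=-1$. This gives the upper bounds on $h$. The choice $\lambda=\kappa$ then gives the lower bounds on $G'$. □

For symmetric $\mathcal U$, minimizing the nominal gap over $\mathcal X$ thus loses at most a factor 2. The next example shows where this loss comes from.

**Example 2.2.** Let $\mathcal U=[-1,1]$, $q=0$, $M^0=\mathbb 1\mathbb 1^\top$, and $M^1=\mathbb 1\mathbb 1^\top-I$. Suppose that $x$ is confined to the standard simplex in $\mathbb R^m$. (Lemma 3.3 enforces such constraints within an LCP.) Row $i$ equals $1+u(1-x_i)\ge0$, the nominal gap is 1, and $G(x)=2-\|x\|^2$. Hence $G$ equals 1 at the vertices and $2-1/m$ at their barycenter. A convex $r$-counterpart therefore requires $r\ge2-1/m$.

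### 2.2. A Hard Family of Polytopes

To obtain hardness, we replace the simplex by a polytope whose binary points are difficult to find.

A Label Cover instance consists of a bipartite multigraph with edge set $\mathcal E\ne\emptyset$, a finite alphabet $\Sigma$, and maps $\pi_e\colon\Sigma\to\Sigma$ for $e\in\mathcal E$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of its left endpoint to that of its right endpoint. By [2, 16], for every $\delta\in(0,1)$ there is an alphabet for which it is NP-hard to distinguish the following cases: some labeling satisfies all edges, or every labeling satisfies at most $\delta|\mathcal E|$ edges. The next lemma is a variant of the encodings in [3, 9].

**Lemma 2.3.** *Fix $\delta\in(0,1)$. Given an integer $N\ge1$ and a non-empty rational polytope*

$$Y=\{x\in\mathbb R^m:Ex\ge b\}\subseteq\{x\in[0,1]^m:\mathbb 1^\top x=N\},\tag{2}$$

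*it is NP-hard to distinguish between*

- *(Yes) $Y$ contains a point of $\{0,1\}^m$, and*
- *(No) $\|x\|^2\le\delta N$ for all $x\in Y$.*

*Proof.* Put $N=|\mathcal E|$ and introduce a probability vector $(x_{e,a})_{a\in\Sigma}$ for every edge $e$. For edges with the same left endpoint, require these distributions to agree. For edges $e,e'$ with the same right endpoint, require their images under $\pi_e$ and $\pi_{e'}$ to agree. These linear constraints define $Y$. A labeling that satisfies all edges gives a binary point of $Y$.

Conversely, every $x\in Y$ assigns a distribution on $\Sigma$ to each non-isolated vertex. Draw the labels independently from these distributions. The left endpoint of $e$ receives $a$ with probability $x_{e,a}$, and the right endpoint receives $\pi_e(a)$ with probability at least $x_{e,a}$. The expected number of satisfied edges is thus at least $\|x\|^2$. Hence the second Label Cover case implies (No).

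Emptiness of $Y$ can be tested in polynomial time and excludes the first Label Cover case. If $Y$ is empty, we output $Y=\{\mathbb 1/m\}$ with $m=\lceil1/\delta\rceil$ and $N=1$ instead. □

### 2.3. Solving Convex Counterparts

The set $\mathcal X$ may be unbounded and $\rho^*$ may be zero. Relative error bounds therefore need an argument even in the convex case.

**Lemma 2.4.** *Let $p_1,\dots,p_T$ be rational convex quadratic functions that are non-negative on a non-empty rational polyhedron $X\subseteq\mathbb R^n$. Put $P=\max_jp_j$ and $p=\sum_jp_j$. Let $s$ bound $n$, $\log_2T$, and the encoding lengths of $X$, $p$, and each $p_j$. Suppose that we are given $X$, $p$, $s$, and an oracle that returns, for rational $x$, a function $p_j$ with $p_j(x)=P(x)$.*

*Then $P$ attains its minimum on $X$. For $\varepsilon\in(0,1)$, a point $x\in X$ with $P(x)\le(1+\varepsilon)\min_XP$ can be computed in oracle time polynomial in $s$ and $\log(1/\varepsilon)$.*

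*Proof.* Convex quadratic programs can be solved exactly in polynomial time [13]. Compute a minimizer $x^0$ of $p$ on $X$ and put $\mu=p(x^0)$. Then

$$\mu/T\le\inf_XP\le P(x^0)\le\mu .$$

If $\mu=0$, return $x^0$. Otherwise, write $p_j(x^0+d)=p_j(x^0)+b_j^\top d+d^\top Q_jd$ with symmetric $Q_j\succeq0$, and let $Q=\sum_jQ_j$.

Consider $x=x^0+d\in X$ with $P(x)\le\mu$. Optimality of $x^0$ gives $\sum_jb_j^\top d\ge0$, so $d^\top Qd\le p(x)\le T\mu$. Consequently,

$$\|Qd\|^2\le\|Q\|\,T\mu,\qquad |b_j^\top d|\le(T+1)\mu\quad\text{for all }j.$$

Let $A$ consist of the rows of $Q$ and of a maximal linearly independent subset of the $b_j^\top$. Its encoding length is polynomial in $s$, and $\|Ax-Ax^0\|\le2^{\operatorname{poly}(s)}$.

By Hoffman's bound, the distance of a point to a non-empty polyhedron is at most a constant times its largest constraint violation. For a rational constraint matrix, the logarithm of this constant is polynomially bounded in the encoding length of the matrix [17, Theorem 10.5]. Hence there is $x'\in X$ with $Ax'=Ax$ and $\|x'-x^0\|_\infty\le R$, where $R=2^{\operatorname{poly}(s)}$ does not depend on $x$. Since $\ker Q\subseteq\ker Q_j$, we have $p_j(x')=p_j(x)$ for all $j$.

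It therefore suffices to minimize $P$ over the polytope $\{x\in X:\|x-x^0\|_\infty\le R\}$, and the minimum is attained. The ellipsoid method [12, Section 4.3], applied in the affine hull of this polytope, finds a feasible point with additive error at most $\varepsilon\mu2^{-s}\le\varepsilon\min_XP$ within the stated time. □

## 3. Affine Uncertainty in $q$ and $M$

### 3.1. Semidefiniteness Assumptions and Their Threshold

In this section, we fix

- a rational polytope $\mathcal U\subset\mathbb R^L$ with more than one point,
- a rational polyhedral cone $K\subseteq\mathbb R^{L+1}$, with coordinates indexed by $0,\dots,L$, and
- a set $J\subseteq\{0,\dots,L\}$ with $0\in J$.

The class $\mathcal C(\mathcal U,K,J)$ consists of all instances of (1), of any dimension $n$, that satisfy

$$\sum_{\ell=0}^Lv_\ell M^\ell\succeq0\quad\text{for all }v\in K,\qquad q^\ell=0\quad\text{for all }\ell\notin J.\tag{3}$$

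The generators of $K$ thus list the semidefiniteness assumptions. Theorem 4.2 of [15] corresponds to $K=\mathbb R^{L+1}_{\ge0}$ and $J=\{0\}$.

We identify $f\in\mathbb R^{L+1}$ with the affine function $f(u)=f_0+\sum_{\ell\in[L]}f_\ell u_\ell$. Let $K^*:=\{f:v^\top f\ge0\text{ for all }v\in K\}$, and let $\mathbb R^J$ be the space of vectors supported on $J$. Define

$$F:=\{f\in K^*+\mathbb R^J: f\ge0\text{ on }\mathcal U\},\qquad \Phi:=\{\varphi\in\mathbb R^{L+1}:0\le\varphi\le1\text{ on }\mathcal U\}.$$

**Definition 3.1.** A pair $(f,\varphi)\in F\times\Phi$ is *admissible* if $\varphi-f\in K^*$. We set

$$\tau=\tau(\mathcal U,K,J):=\sup\{f(u):u\in\mathcal U,\ (f,\varphi)\text{ admissible}\}.\tag{4}$$

Computing $\tau$ takes one rational linear program per vertex of $\mathcal U$. The constant pair $f=\varphi=1$ is admissible, so $\tau\ge1$. In Example 2.2, $\varphi=1$ is the gap at the vertices, and $f=1+u$ is the limit of the gap at the barycenter as $m\to\infty$.

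### 3.2. A Tractable Counterpart

**Theorem 3.2.** *Suppose that $\tau<\infty$. There are rational vectors $v^u\in K$, one for each vertex $u$ of $\mathcal U$, such that*

$$H(x):=\max_{u\text{ vertex of }\mathcal U}\ \sum_{\ell=0}^Lv^u_\ell\,x^\top(M^\ell x+q^\ell)\tag{5}$$

*is a convex $\tau$-counterpart of every instance in $\mathcal C(\mathcal U,K,J)$. For every $r>\tau$, the class has a polynomial-time $r$-approximation algorithm.*

*Proof.* Fix a vertex $u$ and maximize $f(u)$ over all admissible pairs. This linear program is feasible and has value at most $\tau$. The condition $\varphi-f\in K^*$ consists of one inequality per generator of $K$. Dualizing these inequalities yields a rational $v^u\in K$ with

$$f(u)+(v^u)^\top(\varphi-f)\le\tau\qquad\text{for all }(f,\varphi)\in F\times\Phi.$$

First take $\varphi=0$. Since $F$ is a cone, we get $f(u)\le(v^u)^\top f$ for all $f\in F$. Next take $f=0$, which gives $(v^u)^\top\varphi\le\tau$ for all $\varphi\in\Phi$. If $f\in F$ and $\lambda>\max_{\mathcal U}f$, then $f/\lambda\in\Phi$. Altogether,

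$$f(u)\le(v^u)^\top f\le\tau\max_{\mathcal U}f\qquad\text{for all }f\in F.\tag{6}$$

For $x\in\mathcal X$, the affine function $g(x;\cdot)$ has the coefficients $x^\top M^\ell x+x^\top q^\ell$. By (3), the quadratic terms form a vector in $K^*$ and the linear terms form a vector in $\mathbb R^J$. Robust feasibility gives $g(x;\cdot)\ge0$ on $\mathcal U$. Hence $g(x;\cdot)\in F$.

By (6), each quadratic function in (5) is non-negative on $\mathcal X$, and $G\le H\le\tau G$ holds there. Each of these functions is convex because $v^u\in K$. Finally, $\mathcal X$ is the polyhedron described by the vertex scenarios. Lemma 2.4 returns $x\in\mathcal X$ with $G(x)\le H(x)\le(1+\varepsilon)\tau\rho^*$. □

### 3.3. A Matching Lower Bound

We now show that every rational admissible pair is realized by an uncertain LCP, over any polytope of the form (2).

**Lemma 3.3.** *Let $(f,\varphi)$ be a rational admissible pair and let $Y$ be as in (2). In polynomial time, one can construct an instance in $\mathcal C(\mathcal U,K,J)$ with variables $(x,\nu,\omega)$ such that:*

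*(i) $(x,0,0)\in\mathcal X$ for all $x\in Y$;*

*(ii) every $(x,\nu,\omega)\in\mathcal X$ satisfies $x\in Y$ and*

$$g(x,\nu,\omega;u)=(N-\|x\|^2)\,f(u)+\|x\|^2\,\varphi(u).\tag{7}$$

*Proof.* Put $w=\varphi-f\in K^*$, and write $f=f'+f''$ with rational $f'\in K^*$ and $f''\in\mathbb R^J$. Since $\mathcal U$ has more than one point, some rational affine function $\psi$ takes both positive and negative values on $\mathcal U$. Define

$$M(u)=\begin{bmatrix}w(u)I+\frac{f'(u)}N\mathbb 1\mathbb 1^\top&-E^\top&0\\ E&0&\psi(u)I\\ 0&-\psi(u)I&0\end{bmatrix},\qquad q(u)=\begin{pmatrix}f''(u)\mathbb 1\\-b\\0\end{pmatrix}.$$

For $v\in K$, the symmetric part of $\sum_\ell v_\ell M^\ell$ vanishes outside the upper left block. That block equals

$$(v^\top w)I+\frac{v^\top f'}N\,\mathbb 1\mathbb 1^\top\succeq0 .$$

Moreover, $q^\ell=0$ for $\ell\notin J$. Thus (3) holds.

Let $(x,\nu,\omega)\in\mathcal X$. In a scenario with $\psi(u)>0$, the third block row forces $\nu=0$. In a scenario with $\psi(u)<0$, the second block row gives $Ex-b\ge-\psi(u)\omega\ge0$. Hence $x\in Y$.

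For any $x\in Y$ and $\nu=0$, we have $\mathbb 1^\top x=N$, so entry $i$ of the first block row equals

$$w(u)x_i+f(u)=(1-x_i)f(u)+x_i\varphi(u).$$

This is non-negative for $u\in\mathcal U$, which proves (i). Multiplying by $x_i$ and summing gives the right-hand side of (7). The other two block rows contribute nothing to the gap because $\nu=0$. □

**Theorem 3.4.** *Let $1\le r<\tau$.*

*(i) Some feasible instance in $\mathcal C(\mathcal U,K,J)$ has no convex $r$-counterpart.*

*(ii) Unless P = NP, the class has no polynomial-time $r$-approximation algorithm.*

*Proof.* Choose a rational admissible pair with $f^*:=\max_{\mathcal U}f>r$, and choose $\delta\in(0,1)$ with $(1-\delta)f^*>r$. Apply Lemma 3.3. Since $0\le\varphi\le1$ on $\mathcal U$, Equation (7) shows for all robust feasible points that

$$G\le N\ \text{ if }x\text{ is binary},\qquad G\ge(1-\delta)f^*N>rN\ \text{ if }\|x\|^2\le\delta N.\tag{8}$$

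For (i), let $Y$ be the standard simplex in $\mathbb R^m$ with $m\ge1/\delta$, so that $N=1$. A convex $r$-counterpart $H$ would give the contradiction

$$r<G(\mathbb 1/m,0,0)\le H(\mathbb 1/m,0,0)\le\frac1m\sum_{i\in[m]}H(e_i,0,0)\le r .$$

For (ii), take $Y$ from Lemma 2.3. The resulting instance is feasible. By (8), an $r$-approximate solution has value at most $rN$ in case (Yes), whereas every feasible point has value greater than $rN$ in case (No). Evaluating $G$ at the output distinguishes the two cases. □

**Corollary 3.5.** *The class $\mathcal C(\mathcal U,K,J)$ has approximation threshold $\tau(\mathcal U,K,J)$. Assuming P ≠ NP, it has a polynomial-time approximation scheme if and only if $G$ is convex on $\mathcal X$ for all of its instances.*

*Proof.* The first claim combines Theorems 3.2 and 3.4. If $\tau=1$, then $G$ coincides on $\mathcal X$ with the convex function (5). If $\tau>1$, Theorem 3.4(i) with $r=1$ gives an instance for which $G$ is not convex on $\mathcal X$. □

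## 4. Γ-Uncertainty Sets

Let $1\le\Gamma\le L$ be an integer. After absorbing the interval lengths into the data, the convex hulls of the one-sided and two-sided Γ-uncertainty sets are

$$\mathcal U^+_\Gamma:=\{u\in[0,1]^L:\|u\|_1\le\Gamma\},\qquad\mathcal U^\pm_\Gamma:=\{u\in[-1,1]^L:\|u\|_1\le\Gamma\}.$$

The first one belongs to Theorem 4.2 of [15]. Below, $\mathcal U_k$ denotes the set of the same type with budget $k$. We study three assumptions.

- **(A$_k$)** $M(u)\succeq0$ for all $u\in\mathcal U_k$, where $k\in\{0,\dots,\Gamma\}$. The vector $q$ is either certain or affine in $u$.
- **(B$_t$)** $M^1,\dots,M^L\succeq0$ and $M^0+t\sum_{\ell\in[L]}M^\ell\succeq0$, where $t\in[0,1]$ is rational. The vector $q$ is certain.
- **(C)** $M^0,\dots,M^L\succeq0$, and $q$ is an arbitrary affine function of $u$.

**Theorem 4.1.** *For all fixed values of the parameters, the thresholds $\tau$ are as follows, where $\Gamma/0:=\infty$.*

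| Assumption | $\mathcal U^+_\Gamma$ | $\mathcal U^\pm_\Gamma$ |
|---|---|---|
| (A$_k$) | $\Gamma/k$ | $2\Gamma/(\Gamma+k)$ |
| (B$_t$) | $1+t(L-\Gamma)/\Gamma$ | $1+t(L-\Gamma)/(2\Gamma)$ |
| (C) | $1$ | $2$ |

*For each finite entry and every $\varepsilon>0$, the factor $(1+\varepsilon)\tau$ can be achieved in polynomial time even if $L,\Gamma,k,t$ are part of the input.*

*Proof.* We bound $\tau$ from below by admissible pairs. By Theorem 3.4(i), we may bound it from above by giving convex counterparts. Let $\sigma(u):=(u_1+\dots+u_\Gamma)/\Gamma$.

*Assumption (A$_k$).* The cone $K$ is generated by the vectors $(1,u)$ with $u\in\mathcal U_k$. Thus $K^*$ consists of the affine functions that are non-negative on $\mathcal U_k$. Take $\varphi=1$ and

$$f=\frac\Gamma k\,\sigma\ \text{ for }\mathcal U_\Gamma^+\text{ and }k\ge1,\qquad f=\frac{\Gamma(1+\sigma)}{\Gamma+k}\ \text{ for }\mathcal U_\Gamma^\pm .$$

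In both cases, $f\ge0$ on $\mathcal U_\Gamma$ and $f\le1$ on $\mathcal U_k$. So $f$ and $\varphi-f$ lie in $K^*$, and the pair is admissible for every $J$. The maximum of $f$ is the value in the table. For $\mathcal U^+_\Gamma$ and $k=0$, every positive multiple of $\sigma$ can serve as $f$, so $\tau=\infty$.

For the upper bounds, note that $G'=\max_{u\in\mathcal U_k}g(\cdot\,;u)$ is convex and that $(k/\Gamma)\,\mathcal U_\Gamma\subseteq\mathcal U_k\subseteq\mathcal U_\Gamma$. If the table entry $r$ is finite, Lemma 2.1 shows that $rG'$ is a convex $r$-counterpart.

*Assumption (B$_t$).* Now $K^*=\{f:f_1,\dots,f_L\ge0,\ f(t\mathbb 1)\ge0\}$. Put $\beta=t(L-\Gamma)/\Gamma$. For $\mathcal U^+_\Gamma$, take

$$\varphi(u)=\frac1\Gamma\sum_{\ell\in[L]}u_\ell,\qquad f=\sigma+\beta .$$

Then $f\in K^*$ and $\varphi-f=\frac1\Gamma\sum_{\ell>\Gamma}(u_\ell-t)\in K^*$. The pair is admissible and shows $\tau\ge1+\beta$. For $\mathcal U_\Gamma^\pm$, the pair $((1+f)/2,(1+\varphi)/2)$ is admissible and shows $\tau\ge1+\beta/2$.

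For the upper bounds, let $S\subseteq[L]$ with $|S|=\Gamma$, and let $u^S$ have the entry 1 on $S$ and $t$ elsewhere. Since $u^S\ge t\mathbb 1$, the function $g(\cdot\,;u^S)$ is convex. It is at least $g(\cdot\,;0)$ and hence non-negative on $\mathcal X$. For both uncertainty sets, $h(x)=G(x)-g(x;0)$ is the sum of the Γ largest of the non-negative numbers $x^\top M^\ell x$, $\ell\in[L]$. Therefore,

$$H(x):=\max_Sg(x;u^S)=G(x)+t\Big(\sum_{\ell\in[L]}x^\top M^\ell x-h(x)\Big)$$

lies between $G(x)$ and $G(x)+\beta h(x)$. The bounds $h\le G$ and $h\le G/2$ from Lemma 2.1 give the two table entries.

*Assumption (C).* For $\mathcal U^+_\Gamma$, Assumption (A$_\Gamma$) holds, so $\tau=1$. For $\mathcal U_\Gamma^\pm$, Assumption (A$_0$) gives $\tau\le2$. Since $K^*=\mathbb R^{L+1}_{\ge0}$ and $J=\{0,\dots,L\}$, the pair $f=1-\sigma$, $\varphi=1$ is admissible. It shows $\tau\ge2$.

*Running time.* Dualizing the inner problem of each row, as in [5, 15], represents $\mathcal X$ as a projection of a polyhedron of polynomial size. We apply Lemma 2.4 to that polyhedron. Up to scaling, each counterpart above is the maximum of $g(\cdot\,;u)$ over the integer points of $\mathcal U_k$ or over the points $u^S$. There are at most $3^L$ such points, and a maximizing one is found by sorting. Their number and their mean, which is a multiple of $\mathbb 1$, can be computed from binomial coefficients. As $g$ is affine in $u$, this gives the sum required in Lemma 2.4. □

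**Remark 4.2.** (i) Theorem 4.2 of [15] assumes (B$_0$) on $\mathcal U_\Gamma^+$. The table shows that (A$_\Gamma$) already suffices for convexity, whereas (A$_{\Gamma-1}$) excludes an approximation scheme unless P = NP. If only $M^0\succeq0$ is kept, every constant factor is NP-hard to achieve, even for $L=1$.

(ii) Under (B$_1$), the threshold for $\mathcal U_\Gamma^+$ is $L/\Gamma$. A budget $\Gamma<L$ can therefore turn a convex strictly robust counterpart into an NP-hard problem.

(iii) For $t>\Gamma/L$, Assumption (B$_t$) allows all scenarios to be non-monotone, as $M^0=-tL\,I$ and $M^1=\dots=M^L=I$ show. The threshold is finite nevertheless.

## 5. Entrywise Γ-Uncertainty in $M$

We now turn to Problem (21) of [15], with a common row budget Γ. The vector $q$ is certain, and the input contains a nominal matrix $\bar M$ and bounds $\bar u_{ij}\ge0$. Let $\mathcal V_k$ be the set of matrices $V$ with $|V_{ij}|\le\bar u_{ij}$ and at most $k$ non-zero entries per row. The scenarios are $\bar M+V$ with $V\in\mathcal V_\Gamma$. With $\Delta_i(x):=\max_{|S|\le\Gamma}\sum_{j\in S}\bar u_{ij}x_j$, the robust counterpart is

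$$\min_{x\ge0}\ x^\top(\bar Mx+q)+x^\top\Delta(x)\quad\text{s.t.}\quad\bar Mx+q\ge\Delta(x).\tag{9}$$

Fix integers $\Gamma\ge1$ and $0\le k\le\Gamma$ as well as a rational $\theta\in[0,1]$. We assume that

$$\bar M+\theta V\succeq0\quad\text{for all }V\in\mathcal V_k\tag{10}$$

and put $\kappa:=\theta k/\Gamma$. For $\kappa=0$, this only says $\bar M\succeq0$. For $\kappa=1$, it says that all scenarios are monotone. We prove that the threshold is $2/(1+\kappa)$.

### 5.1. A Tractable Counterpart

**Theorem 5.1.** *Under (10), Problem (9) has a convex $\frac2{1+\kappa}$-counterpart and a polynomial-time $r$-approximation algorithm for every $r>\frac2{1+\kappa}$. If only $\bar M\succeq0$ is assumed, a single convex quadratic program gives a 2-approximation, also for row-dependent budgets.*

*Proof.* The polytope $\mathcal U=\operatorname{conv}\mathcal V_\Gamma$ is symmetric, and $\mathcal U'=\theta\operatorname{conv}\mathcal V_k$ satisfies $\kappa\,\mathcal U\subseteq\mathcal U'\subseteq\mathcal U$. By (10), the function $G'$ of Lemma 2.1 is convex. Hence $\frac2{1+\kappa}G'$ is the desired counterpart.

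The function $G'$ is the maximum of the gaps of $\bar M+\theta[s_{ij}\bar u_{ij}]$ over all patterns $s\in\{0,\pm1\}^{n\times n}$ with at most $k$ non-zeros per row. A maximizing pattern is found by sorting. By symmetry, the sum of these gaps is the number of patterns times the nominal gap. Lemma 2.4 applies as in the proof of Theorem 4.1.

For the last claim, use Lemma 2.1 with $\mathcal U'=\{0\}$. It only requires symmetry of $\mathcal U$, and the nominal gap can be minimized exactly over $\mathcal X$ [13]. □

### 5.2. A Lower Bound for Market Equilibria

Lemma 3.3 does not give instances of (9), since it couples the deviations of different rows. We use the market model of [8] and [15, Section 2.1] instead. Without technology constraints, it reads

$$0\le z\perp c-B^\top p\ge0,\qquad 0\le p\perp Bz-Dp-d\ge0,\tag{11}$$

with activity levels $z$, prices $p$, and demand $Dp+d$. As in [15], the signs of the data are unrestricted.

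**Theorem 5.2.** *Let $1\le r<2/(1+\kappa)$. Unless P = NP, there is no polynomial-time $r$-approximation algorithm for (9) under (10). Moreover, some feasible instance satisfying (10) has no convex $r$-counterpart. Both claims hold for instances of the form (11) with the following properties.*

*(i) Only $D$ is uncertain, in at most Γ entries per row. Its nominal value is symmetric and negative definite, and it equals $-I$ if $\Gamma=1$.*

*(ii) Every scenario has a unique vector of equilibrium prices. For every rational scenario, an equilibrium can be computed in polynomial time.*

*Proof.* Choose rational $\delta,\eta\in(0,1)$ with

$$2(1-\delta)>r(1+\kappa+2\eta),\tag{12}$$

and put $\alpha=\kappa/2+\eta$. Let $Y$ be as in (2).

*Construction.* The price vector is $p=(x,y^1,\dots,y^\Gamma)$, with all blocks in $\mathbb R^m$. Let $B^\top p\le c$ be the system

$$\text{(a) } x\in Y,\qquad\text{(b) } y^1=\dots=y^\Gamma,\ \ \mathbb 1-y^1\in Y,\qquad\text{(c) } y^j\le\mathbb 1,\ j\in[\Gamma].$$

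Equations are written as two inequalities, and each inequality has its own activity. The inequalities (c) are redundant, but we use their activities below. With $\bar y=\frac1\Gamma\sum_jy^j$, let $W$ be the symmetric positive definite matrix given by

$$p^\top Wp=\alpha\|x\|^2+\alpha\|\bar y\|^2+\frac1\eta\sum_{j\in[\Gamma]}\|y^j-\bar y\|^2 .$$

The nominal demand data are

$$D=-W,\qquad d=\Big(-\mathbb 1,\ \frac\alpha\Gamma\mathbb 1,\dots,\frac\alpha\Gamma\mathbb 1\Big).$$

For $i\in[m]$ and $j\in[\Gamma]$, the entry of the LCP matrix in row $x_i$ and column $y^j_i$ may deviate by $v_{ij}\in[-1/\Gamma,1/\Gamma]$. All other entries are certain.

*Assumption (10).* The terms containing $B$ cancel in the quadratic form of $\bar M+\theta V$. What remains is

$$p^\top Wp+\sum_ix_i\bar y_i\,\theta\sum_jv_{ij}+\theta\sum_ix_i\sum_jv_{ij}(y^j_i-\bar y_i).\tag{13}$$

For $V\in\mathcal V_k$, we have $|\theta\sum_jv_{ij}|\le\kappa$. The second term is therefore at least $-\frac\kappa2(\|x\|^2+\|\bar y\|^2)$. Since $\sum_jv_{ij}^2\le1$, the Cauchy–Schwarz and Young inequalities bound the third term from below by

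$$-\eta\|x\|^2-\frac1{4\eta}\sum_j\|y^j-\bar y\|^2 .$$

Thus (13) is non-negative, and (10) holds.

*Feasible points.* Given $x\in Y$, set $y^j=\mathbb 1-x$ for all $j$. Give the activity of the inequality $y^j_i\le1$ in (c) the level $\alpha x_i/\Gamma$, and set all other activities to zero. This defines a point $\xi(x)\ge0$ that depends affinely on $x$.

At $\xi(x)$, the activity rows are non-negative because (a)–(c) hold. The row of $y^j_i$ equals $\frac\alpha\Gamma(x_i+(1-x_i)-1)=0$. The row of $x_i$ has the nominal value $1+\alpha x_i$ and the maximal deviation $1-x_i$. Hence $\xi(x)$ is robust feasible.

The activity rows contribute $\alpha\|x\|^2$ to the gap. The rows of $x$ contribute $N+\alpha\|x\|^2$ nominally, and the worst case adds $N-\|x\|^2$. For binary $x\in Y$, we obtain

$$G(\xi(x))=(1+2\alpha)N=(1+\kappa+2\eta)N.\tag{14}$$

*Lower bound on the gap.* Every robust feasible point satisfies (a) and (b). So $x\in Y$ and $y^1=\dots=y^\Gamma=\mathbb 1-x'$ for some $x'\in Y$. The worst-case gap exceeds the nominal gap by $h=x^\top(\mathbb 1-x')$. Lemma 2.1 gives

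$$G\ge2h\ge2\,(N-\|x\|\,\|x'\|).\tag{15}$$

Take $Y$ from Lemma 2.3. In case (Yes), $\rho^*\le(1+\kappa+2\eta)N$ by (14). In case (No), $\rho^*\ge2(1-\delta)N$ by (15). By (12), an $r$-approximation algorithm distinguishes the two cases.

Next, take the standard simplex with $m\ge1/\delta$. The point $\xi(\mathbb 1/m)$ is the mean of the points $\xi(e_i)$. By (14) and (15), a convex $r$-counterpart $H$ would satisfy

$$2(1-\delta)\le H(\xi(\mathbb 1/m))\le r(1+\kappa+2\eta),$$

which contradicts (12).

*Properties (i) and (ii).* For $\Gamma=1$, we have $W=\alpha I$. Dividing all data by $\alpha$ gives $D=-I$ and preserves (10), the set $\mathcal X$, and all ratios. The rest of (i) is clear from the construction.

For (ii), fix $V\in\mathcal V_\Gamma$. Multiply the rows of $y^1,\dots,y^\Gamma$ and of the activities of (b) and (c) by $\Lambda>0$. This does not change the solutions of the scenario LCP. Since (a) involves only $x$, while (b) and (c) involve only the $y^j$, the terms containing $B$ still cancel. The quadratic form of the scaled matrix is

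$$\alpha\|x\|^2+\Lambda\Big(\alpha\|\bar y\|^2+\frac1\eta\sum_j\|y^j-\bar y\|^2\Big)+\sum_{i,j}v_{ij}x_iy_i^j .$$

The last sum is at least $-\frac\alpha2\|x\|^2-\frac1{2\alpha}\sum_j\|y^j\|^2$. Moreover, $\sum_j\|y^j\|^2=\Gamma\|\bar y\|^2+\sum_j\|y^j-\bar y\|^2$. For a sufficiently large $\Lambda$ depending only on $\alpha,\eta,\Gamma$, the form is therefore positive definite in $p$.

The scaled LCP is thus monotone and feasible. Such an LCP has a solution [8, Theorem 3.1.2], and one is found by solving the convex gap minimization problem [13]. Finally, complementarity makes the quadratic form non-positive at the difference of any two solutions. Their prices must therefore coincide. □

## 6. Conclusion

For affine uncertainty over a fixed polytope, the linear programs (4) determine what any finite list of semidefiniteness assumptions of the form (3) guarantees for the worst-case gap. Unless P = NP, polynomial-time algorithms cannot achieve a better constant factor than the best convex counterpart. For the entrywise model of [15], the threshold $2/(1+\kappa)$ runs from 2, when only the nominal LCP is assumed monotone, to 1, when all scenarios are. The hardness in that model is caused by the robustification, since each scenario of the hard instances is easy to solve.

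Three questions are not answered here. First, our lower bounds use skew-symmetric blocks, so the thresholds may be smaller if all coefficient matrices are symmetric. Second, we have not treated the ellipsoidal sets of [14] or the Cholesky parameterization of [19], which is not affine. Third, the markets in Theorem 5.2 have data of both signs, and it remains to be seen which economically motivated sign or sparsity restrictions allow better factors.

## References

[1] D. Adelhütte and F. Liers. *Gamma counterparts for robust nonlinear combinatorial and discrete optimization.* 2023. arXiv:2304.01688.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. "Proof verification and the hardness of approximation problems." In: *Journal of the ACM* 45.3 (1998).

[3] M. Bellare and P. Rogaway. "The complexity of approximating a nonlinear program." In: *Mathematical Programming* 69 (1995), pp. 429–441.

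[4] D. Bertsimas and V. Goyal. "On the power of robust solutions in two-stage stochastic and adaptive optimization problems." In: *Mathematics of Operations Research* 35.2 (2010).

[5] D. Bertsimas and M. Sim. "The Price of Robustness." In: *Operations Research* 52.1 (2004), pp. 35–53.

[6] C. Biefel, F. Liers, J. Rolfes, and M. Schmidt. "Affinely adjustable robust linear complementarity problems." In: *SIAM Journal on Optimization* 32.1 (2022).

[7] A. Brieden. "Geometric optimization problems likely not contained in APX." In: *Discrete & Computational Geometry* 28 (2002).

[8] R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem.* SIAM, 2009.

[9] U. Feige and L. Lovász. "Two-prover one-round proof systems: their power and their problems." In: *Proceedings of the 24th ACM Symposium on Theory of Computing.* 1992.

[10] M. Goerigk and M. Hughes. "Representative scenario construction and preprocessing for robust combinatorial optimization problems." In: *Optimization Letters* 13 (2019).

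[11] M. Goerigk and M. Khosravi. *Optimal Scenario Reduction for One- and Two-Stage Robust Optimization.* 2022. arXiv:2209.00499.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[13] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. "The polynomial solvability of convex quadratic programming." In: *USSR Computational Mathematics and Mathematical Physics* 20.5 (1980).

[14] V. Krebs, M. Müller, and M. Schmidt. "Γ-robust linear complementarity problems with ellipsoidal uncertainty sets." In: *International Transactions in Operational Research* 29.1 (2022).

[15] V. Krebs and M. Schmidt. *Γ-Robust Linear Complementarity Problems.* Preprint, version of February 5, 2020.

[16] R. Raz. "A parallel repetition theorem." In: *SIAM Journal on Computing* 27.3 (1998).

[17] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

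[18] D. Wu, J.-Y. Han, and J.-H. Zhu. "Robust solutions to uncertain linear complementarity problems." In: *Acta Mathematicae Applicatae Sinica, English Series* 27.2 (2011), pp. 339–352.

[19] Y. Xie and U. V. Shanbhag. "On Robust Solutions to Uncertain Linear Complementarity Problems and their Variants." In: *SIAM Journal on Optimization* 26.4 (2016), pp. 2120–2159.
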